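# Online Scheduling of Cloud Containers with Deadline Slack: Near-Optimal Capacity Bounds for Long Horizons

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online scheduling of cloud container jobs with $K$ resource types, dependence graphs and partial values. Jobs arrive as a Poisson process with i.i.d. types from an unknown distribution, and their execution may be interrupted. Earlier guarantees of competitive ratio $1-\epsilon$ that hold for all distributions need a capacity ratio of order at least $\epsilon^{-2}$. Suppose that each job's window has at most $D$ slots and is at least $1+\sigma$ times its total length, where $0\le\sigma\le1$, and that the horizon exceeds an explicit polynomial bound. We give a polynomial-time $(1-\epsilon)$-competitive algorithm for capacity ratio $\tilde O(\min\{\epsilon^{-2},\sqrt K/(\sigma\epsilon)\})$, where $\tilde O$ hides a factor $\log^3(2KD/\epsilon)$. It fixes each schedule on arrival and never exceeds a capacity. Thus, for fixed $K$ and fixed positive slack, the requirement falls from quadratic to nearly linear in $1/\epsilon$. A lower bound, which uses windows of length $O(1/\epsilon)$, shows that the dependence on $\epsilon$, $K$ and $\sigma$ is optimal up to logarithmic factors.**

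***Index Terms*—Cloud Computing; Online Scheduling; Deadline Slack; Discrepancy; Competitive Analysis.**

## I. INTRODUCTION

A job on a container platform consists of subtasks that depend on one another. Each subtask occupies several kinds of resources while it runs, and earns a value if it finishes by the job's deadline. The provider must choose which subtasks to run, and when, without seeing future jobs.

Zhou, Li and Wu [1] modeled this problem with Poisson arrivals of rate $\lambda$ over $T$ slots and unknown i.i.d. job types. Their main online result, Theorem 4, gives a competitive ratio of $1-23\epsilon$. It requires, among other conditions, that the *capacity ratio* $C$, the smallest ratio of a capacity to the largest demand of one container, be at least $4\lambda T/\epsilon^2$. Its feasibility statement bounds the expected load. Related work on reusable resources respects hard capacities and needs only $C=\tilde O(\epsilon^{-2})$ over long horizons [2], [3]. The exponent 2 reflects the fact that a Poisson load of mean $C$ fluctuates by $\sqrt C$.

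A job with a deadline need not start on arrival, and we show that this freedom removes most of the fluctuation. Say that jobs have *slack* $\sigma\in[0,1]$ if every window is at least $1+\sigma$ times the job's total length. Let $D$ bound the window lengths and $N$ the number of subtasks per job, and let $\ell=\Theta(\log(2KD/\epsilon))$. We prove two results.

**First**, a polynomial-time online algorithm is $(1-14\epsilon)$-competitive (Theorem 1) whenever

$$C=\Omega\Big(\min\Big\{\frac{\ell}{\epsilon^2},\ \frac{\sqrt K\,\ell^3}{\sigma\epsilon}\Big\}\Big),\qquad T=\Omega\Big(\frac{KD\,(N+\ell^3+\ln(1+\lambda T))}{\epsilon^3}\Big),$$

with sufficiently large constants. The capacity condition does not involve $T$, $\lambda$, $N$, the values or the number of job types. The second term of the minimum is the new one, and it is the smaller when $\sigma>\epsilon\sqrt K\ell^2$. Dependence graphs may be arbitrary. As in [1], execution may be interrupted.

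**Second**, there are instances with windows of at most $\sqrt C+1$ slots on which, over long horizons, every online algorithm loses an $\Omega(\min\{C^{-1/2},\sqrt K/(\sigma C)\})$ fraction of the offline optimum (Theorem 2). This holds even if the algorithm knows the distribution and makes no commitments. The two bounds match up to logarithmic factors.

The main tool is a smoothing lemma. Vectors of norm at most one arrive as a Poisson process, and each may be deferred by one period. We choose the deferrals so that each period's sum differs from its mean, in any fixed direction, by a polylogarithmic amount. No list of job types is needed.

Sec. II reviews earlier work and Sec. III defines the model. Sec. IV develops the smoothing tools, and Sec. V builds and analyzes the scheduler. Sec. VI proves the lower bound, and Sec. VII concludes.

## II. RELATED WORK

For reusable resources without deadline flexibility, Kesselheim and Tönnis [2] treat packing constraints with equal durations. Zhang and Cheung [3] treat unknown i.i.d. requests with general durations. Both obtain a long-horizon loss of $\tilde O(C^{-1/2})$. Chawla *et al.* [4] allow time windows, with one resource and a known distribution. They need capacity of order $\epsilon^{-2}\log(1/\epsilon)$ for unit jobs, and more for longer jobs. Budgets of order $\epsilon^{-2}$, up to logarithms, are also the standard for non-reusable resources, both in random order [5], [6] and in the recent single-sample result of Faw, Singla and Wang [7].

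Faster rates are known for structured systems. A critically loaded single-server queue with buffer $B$ classically loses about $1/B$ of its arrivals. Xie *et al.* [8] obtain logarithmic regret in overloaded loss networks, and Kanoria and Qian [9] obtain a loss inversely proportional to the supply in closed networks. Their constants depend on a fixed finite system. We know of no earlier bound below $\epsilon^{-2}$ for the present model that is uniform over job distributions.

Several ingredients come from earlier work. Using deadlines to reduce load variance is the subject of deferrable load control [10], [11]. Our deferral rule combines the martingale view of re-solving of Jasin and Kumar [12] with the linear feedback of Alweiss, Liu and Sawhney [13], and is related to online thinning [14]. Our rounding applies the walk of [13] one bit at a time, in the manner of Lovász, Spencer and Vesztergombi [15]. Learning prices from a prefix follows [5] and [1]. The lower bound uses a dilemma over medium-value requests, as in [16], together with the Hadamard example from discrepancy theory.

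## III. SYSTEM MODEL

We use the model of [1]. Resource $k\in[K]$ has capacity $c_k$ in every slot. Jobs are submitted according to a Poisson process of rate $\lambda$ on $(0,T]$. A job $i$ submitted in $(a_i-1,a_i]$ may run in the slots $a_i,\dots,d_i$, its *window*.

Job $i$ has at most $N$ subtasks, ordered by a directed acyclic graph. Subtask $n$ has value $b_{in}\ge0$ and needs $L_{in}\ge1$ slots. In each of them it holds $r^k_{in}\le r^k_{max}$ units of resource $k$. These slots need not be consecutive, but they must follow all slots of its predecessors. The value is earned if the subtask completes within the window.

A job's type consists of these subtask data and its window length. Types are i.i.d., with arbitrary support and finite expected total value. Put $C=\min_k c_k/r^k_{max}$ and $L_i=\sum_nL_{in}$. We assume that

$$(1+\sigma)L_i\le d_i-a_i+1\le D. \tag{1}$$

The online algorithm of [1] runs subtasks back to back from $a_i$, which corresponds to $\sigma=0$.

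Our algorithm knows $K,D,\sigma,T$, the capacities and the bounds $r^k_{max}$, and observes submission times. It knows neither $\lambda$ nor the type distribution. Let $OPT$ be the best value achievable in hindsight. An algorithm is $\alpha$-competitive if its expected value is at least $\alpha\,\mathbb E[OPT]$.

A set $A$ of subtasks is *closed* if it contains all predecessors of its members. Write $b_i(A)=\sum_{n\in A}b_{in}$, and let $\omega_i(A)\in\mathbb R^K$ have coordinates $\omega_{ik}(A)=\sum_{n\in A}r^k_{in}L_{in}$.

Vector norms are Euclidean. We use the martingale Bernstein inequality [17]. If a martingale starts at 0, has jumps of size at most $J$, and has predictable quadratic variation at most $V$, then its terminal value $X$ satisfies

$$\Pr[|X|\ge a]\le2\exp\big(-a^2/(2V+2Ja)\big). \tag{2}$$

This applies in particular to centered compound Poisson sums.

## IV. LOAD SMOOTHING

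### A. Deferring by One Period

Let $\mu$ be a finite measure on the unit ball of $\mathbb R^d$, and put $m=\int v\,d\mu$ and $\Sigma=\int vv^\top d\mu$. Vectors arrive with Poisson intensity $ds\times\mu$ during $Q$ periods of unit length. Each must at once be *kept* in its period or *deferred* to the next. We are given estimates $\hat m$ and $\hat\Sigma\succeq0$.

Let $S_q(s)$ be the sum kept in period $q$ up to local time $s\in[0,1]$. Let $W_q$ be the sum deferred from period $q$, with $W_0=\hat m/2$. Period $q$ receives the total $Y_q=W_{q-1}+S_q(1)$. Write $[x]$ for the point of $[-\frac12,\frac12]$ nearest to the real number $x$.

**Algorithm 1: The Deferral Rule $A_{defer}$**

1. Put $\gamma=400\ell^2$ and $G(s)=\gamma I+(1-s)\hat\Sigma$.
2. Maintain $w_q(s)=W_{q-1}+S_q(s)-(1+s)\hat m/2$ and $u_q(s)=G(s)^{-1}w_q(s)$.
3. If $v$ arrives at time $s$ of period $q$, keep it with probability $\frac12-[\langle u_q(s-),v\rangle]$. Otherwise defer it.

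Here $w_q(s)$ is the excess predicted if half of the remaining arrivals were kept. The factor $G(s)^{-1}$ spreads the correction over those arrivals.

*Lemma 1:* Suppose that $\|\hat m-m\|\le\theta$ and $\|\hat\Sigma-\Sigma\|_F\le\theta$, where $0<\theta\le1$. Suppose also that $\ell\ge2+\ln Q$ and $\ell\ge1+\ln(2+\operatorname{tr}\Sigma)$. For any fixed pairwise orthogonal vectors $z_1,\dots,z_Q$,

$$\Big|\sum_q\langle z_q,Y_q-m\rangle\Big|\le\gamma\Big(\sum_q\|z_q\|^2\Big)^{1/2}+4\ell\theta\sum_q\|z_q\|,$$

except with probability $(6+Q(d+\operatorname{tr}\Sigma)/\theta)e^{-\ell}$.

*Proof:* **Step 1: the dynamics.** Let $M_q$ be $S_q$ minus its compensator. Its jumps have norm at most 1, and its predictable covariation grows at rate at most $\Sigma$. Since $(G^{-1})'=G^{-1}\hat\Sigma G^{-1}$, we have $du_q=G^{-1}(dM_q+\beta_q\,ds)$, where

$$\beta_q=\frac{m-\hat m}2+(\hat\Sigma-\Sigma)u_q+\int\big(\langle u_q,v\rangle-[\langle u_q,v\rangle]\big)v\,d\mu. \tag{3}$$

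Put $\rho=\gamma G(0)^{-1}$ and $\zeta_q(s)=\int_0^s\gamma G^{-1}(dM_q+\beta_q\,ds')$. Then

$$\gamma u_q(s)=\rho w_q(0)+\zeta_q(s),\qquad Y_q-\hat m=w_q(1)=\gamma u_q(1).$$

Let $X_q$ be the sum of all arrivals in period $q$. From $W_q=W_{q-1}+X_q-Y_q$ we get

$$w_{q+1}(0)=(I-\rho)w_q(0)+X_q-\hat m-\zeta_q(1),\qquad w_1(0)=0.$$

With $\Pi_j=\rho(I-\rho)^j$, this gives

$$\gamma u_q(s)=\zeta_q(s)+\sum_{r<q}\Pi_{q-1-r}\big(X_r-\hat m-\zeta_r(1)\big). \tag{4}$$

Split (4) as $\mathcal N_q(s)+\mathcal E_q(s)$. The noise $\mathcal N_q$ consists of the terms in $dM$ and $X_r-m$. The remainder is

$$\mathcal E_q(s)=\int_0^s\gamma G^{-1}\beta_q\,ds'+\sum_{r<q}\Pi_{q-1-r}\Big(m-\hat m-\int_0^1\gamma G^{-1}\beta_r\,ds'\Big). \tag{5}$$

**Step 2: a filter estimate.** Take orthogonal $z_q$ with $\sum_q\|z_q\|^2=1$. For $r\in\mathbb Z$ put $y_r=\sum_{q>r}\Pi_{q-1-r}z_q$. We claim that

$$\sum_ry_r^\top G(0)y_r\le\gamma\ell. \tag{6}$$

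Let $z(\varphi)=\sum_qz_qe^{-iq\varphi}$. By orthogonality, $\|z(\varphi)\|=1$. The Fourier transform of $(y_r)$ is $e^{i\varphi}\rho(I-e^{i\varphi}(I-\rho))^{-1}z(\varphi)$.

Every eigenvalue $x$ of $\rho$ lies in $[x_0,1]$, where $x_0=1/(2+\operatorname{tr}\Sigma)$. The number $|1-e^{i\varphi}(1-x)|$ is at least $x$. By the triangle inequality it is then also at least $|1-e^{i\varphi}|/2\ge|\varphi|/\pi$, for $|\varphi|\le\pi$. Since $G(0)=\gamma\rho^{-1}$, Parseval's identity bounds the left side of (6) by

$$\frac\gamma{2\pi}\int_{-\pi}^{\pi}\frac{d\varphi}{\max\{x_0,|\varphi|/\pi\}}=\gamma\big(1+\ln(1/x_0)\big)\le\gamma\ell.$$

This proves (6). As $G(0)\succeq\gamma I$, it also gives $\|y_r\|^2\le\ell$.

**Step 3: the noise.** For fixed $s$, the sum $\sum_q\langle z_q,\mathcal N_q(s)\rangle$ equals

$$\sum_q\int_0^s\langle\gamma G^{-1}z_q,dM_q\rangle+\sum_{r\ge1}\langle y_r,X_r-m\rangle-\sum_{r\ge1}\int_0^1\langle\gamma G^{-1}y_r,dM_r\rangle.$$

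All three terms are martingale integrals with deterministic integrands. Their jumps are at most $\ell$, because $0\prec\gamma G^{-1}\preceq I$.

Note that $\Sigma\preceq\hat\Sigma+\theta I\preceq G(0)$, and that

$$\int_0^1G^{-1}\hat\Sigma G^{-1}ds=G(1)^{-1}-G(0)^{-1}\preceq I/\gamma.$$

So the first term has quadratic variation at most $\gamma+\theta\le\gamma\ell$. The other two have quadratic variation at most $\gamma\ell$ by (6), since the matrices $G(s)$ commute. Applying (2) to each term with $a=x\gamma/12$ yields

$$\Pr\Big[\Big|\sum_q\langle z_q,\mathcal N_q(s)\rangle\Big|>\frac{x\gamma}4\Big]\le6e^{-x\ell}\qquad(x\ge1). \tag{7}$$

**Step 4: the remainder.** Put $\psi_{q,s}(v)=(|\langle v,\mathcal N_q(s)\rangle|/\gamma-\frac14)_+$. Integrating (7) for a single nonzero test vector gives $\mathbb E\,\psi_{q,s}(v)\le\|v\|e^{-\ell}$ for $\|v\|\le1$. Let $e_1,\dots,e_d$ be an orthonormal eigenbasis of $\hat\Sigma-\Sigma$, and define

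$$\Psi_q(s)=\sum_j\psi_{q,s}(e_j)+\int\psi_{q,s}(v)\|v\|\,d\mu.$$

By Markov's inequality, $\sum_q\int_0^1\Psi_q\,ds\le\theta$ except with probability $Q(d+\operatorname{tr}\Sigma)e^{-\ell}/\theta$. Assume that this bound holds.

Whenever $\|\mathcal E_q(s)\|\le\gamma/4$, the second term of (3) has norm at most $\theta/4+\theta/4+\sum_j\psi_{q,s}(e_j)$. The clipping error in the third term is at most $\psi_{q,s}(v)$. Hence $\|\beta_q(s)\|\le\theta+\Psi_q(s)$.

Suppose there is a first pair $(q,s)$ at which $\|\mathcal E_q(s)\|\ge\gamma/4$. Before it, $\|\beta\|$ integrates to at most $2\theta$ in each period. Since $\|\Pi_j\|\le1/(j+1)$, equation (5) gives

$$\|\mathcal E_q(s)\|\le2\theta+3\theta(1+\ln Q)\le3\ell\theta<\gamma/4,$$

a contradiction. As $\mathcal E_q$ is continuous within each period, the bound $3\ell\theta$ holds throughout.

Finally, $Y_q-m=\mathcal N_q(1)+\mathcal E_q(1)+\hat m-m$. The lemma follows from (7) with $x=1$. □

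### B. Online Rounding

We also use the self-balancing walk of [13]. It starts at $w=0$. Given a vector $v$, it draws a sign $\chi\in\{-1,1\}$ with mean $-2[\langle w,v\rangle/(4\ell)]$ and adds $\chi v$ to $w$.

*Lemma 2 (after [13]):* Let $\ell\ge1$. Fix input vectors $v_i$ of norm at most 1 and test vectors $z_1,\dots,z_n$. The final position satisfies $|\langle z_j,w\rangle|\le2\ell\|z_j\|$ for all $j$, except with probability $2e^{-\ell}(n+\sum_i\|v_i\|^2)$.

*Proof:* See Appendix A. □

## V. ONLINE SCHEDULING FRAMEWORK

Let $0<\epsilon<1/14$. If $\sigma>0$, every window exceeds the job's length by at least one slot, so we may assume $\sigma\ge1/D$. Choose a large absolute constant $\kappa$, and then a sufficiently large absolute constant $\kappa_0$. Put $\ell=\kappa_0\ln(2KD/\epsilon)$. Our conditions are

$$C\ge C_0:=\kappa\min\Big\{\frac\ell{\epsilon^2},\frac{\sqrt K\ell^3}{\sigma\epsilon}\Big\}, \tag{8}$$

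$$T\ge8\kappa KD\big(N+\ell^3+\ln(1+\lambda T)\big)/\epsilon^3. \tag{9}$$

Rescale resource $k$ by $C_0/c_k$. Every capacity becomes $C_0$, and every demand lies in $[0,1]$. For the rest of the algorithm and its analysis we write $C$ for $C_0$. The algorithm is in *plain mode* if the first term attains the minimum in (8), and in *smoothing mode* otherwise.

### A. Learning the Prices

To control ties, give each job an independent multiplier $\xi_i$, uniform on $2^T$ equally spaced points of $[1,1+\epsilon]$. For a price vector $p\ge0$, let $A_i(p)$ be the smallest closed set maximizing $\xi_ib_i(A)-p\cdot\omega_i(A)$. It exists because the maximizers of a modular function over closed sets are closed under intersection. Define

$$\nu_k(p)=\lambda\,\mathbb E\,\omega_{ik}(A_i(p)),\qquad V(p)=\lambda\,\mathbb E\,b_i(A_i(p)).$$

Call $p$ *good* if $\nu_k(p)\le(1-\epsilon)C$ for all $k$, and $\nu_k(p)\ge(1-4\epsilon)C$ whenever $p_k>0$.

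Put $T_0=\lceil\epsilon T\rceil$. The learned price is the lexicographically smallest minimizer, over $p\ge0$, of

$$(1-2\epsilon)CT_0\sum_kp_k+\sum_{i:\,a_i\le T_0}\ \max_{A\text{ closed}}\{\xi_ib_i(A)-p\cdot\omega_i(A)\}. \tag{10}$$

*Lemma 3:* The learned price is good with probability at least $1-\epsilon$. Every good price satisfies $T\,V(p)\ge(1-6\epsilon)\mathbb E[OPT]$.

*Proof:* See Appendix B. □

### B. The Online Algorithm

After two training intervals of length $T_0$, time is divided into *epochs* of $H$ slots, where $H$ is the power of two in $[D/\epsilon,2D/\epsilon)$. Times are measured from the start of the epoch.

List the subtasks in $A_i(p)$ in topological order and split them into unit *steps* $j=0,1,\dots$. There are at most $L_i$ steps. Any strictly increasing assignment of steps to slots of the window is a valid schedule.

In plain mode, step $j$ is tentatively assigned to slot $a_i+j$. In smoothing mode, put $R=\lceil2\ell/\sigma\rceil$ and $Z=\lceil18/\sigma\rceil$, and proceed in three stages.

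**Profiles.** Job $i$ has *class* $B$ if $P=2^B$ is the largest power of two not exceeding $\max\{1,\sigma L_i/6\}$. Then $L_i<12P/\sigma$ and $P\le\sigma D$. There are at most $\ell$ classes, and $B\le\ell$. Step $j$ receives the offset

$$o(j)=j+\sum_{h=0}^{B-1}2^h\lfloor j/(R2^h)\rfloor\le j(1+B/R)<ZP.$$

The profile $g_i$ is indexed by $[K]\times\{0,\dots,ZP-1\}$. Its entry $(k,o(j))$ is the type-$k$ demand of step $j$, and its other entries are zero. With $d=KZP\le19KD$, the vector $v_i=g_i/\sqrt d$ has norm at most 1.

**Release slots.** Each class runs its own copy of $A_{defer}$ on the vectors $v_i$, with periods of $P$ slots. A job submitted in period $q$ gets release slot $t_i=qP$ if it is kept, and $t_i=(q+1)P$ if it is deferred.

**Fine shifts.** At level $h<B$, steps with the same value of $\lfloor j/(R2^h)\rfloor$ form a *block*. Each block gets one bit, and $e_{ih}(j)\in\{0,1\}$ denotes the bit of the block containing step $j$. The tentative slot of step $j$ is

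$$\tau_i(j)=t_i+o(j)+\sum_{h=0}^{B-1}2^he_{ih}(j). \tag{11}$$

The bits are chosen for $h=B-1,\dots,0$, using one self-balancing walk per level, shared by all jobs in the epoch. For a level-$h$ block, let $f$ be its load vector, indexed by resource and slot, under (11) with the bits of levels at most $h$ set to zero. Let $f'$ be $f$ delayed by $2^h$ slots. Feed

$$(f'-f)\big/\big(2\sqrt{KR2^h}\big) \tag{12}$$

to the level-$h$ walk, and set the bit to 1 if the sign is $+1$.

**Algorithm 2: The Online Scheduler $A_{online}$**

1. Reject the jobs in $(0,T_0]$ and compute $p$ from (10).
2. Reject the jobs in $(T_0,2T_0]$. In smoothing mode, use them to compute $\hat m=(P/T_0)\sum v_i$ and $\hat\Sigma=(P/T_0)\sum v_iv_i^\top$ for each class.
3. At the start of each epoch, reset all deferral rules and walks.
4. When job $i$ arrives, compute $A_i(p)$ and its tentative schedule.
5. Accept that schedule if $a_i\le H-D$ and it fits alongside the schedules already accepted. Otherwise reject the job. In both cases, retain the updates made in line 4.
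6. Reject all jobs in a final incomplete epoch.

### C. Theoretical Analysis

**i) Validity and running time.**

*Lemma 4:* Every tentative schedule is valid, and the vectors (12) have norm at most 1. The algorithm uses a number of arithmetic operations polynomial in $K$, $T$ and the input size.

*Proof:* Plain mode is valid by (1). In smoothing mode, level $h$ contributes $2^h(\lfloor j/(R2^h)\rfloor+e_{ih}(j))$ to (11). This is nondecreasing in $j$ for every choice of bits, so $\tau_i$ is strictly increasing. In particular, $f$ has at most $KR2^h$ nonzero entries, each at most 1, which bounds (12).

We have $a_i\le t_i\le a_i+2P-1$, and therefore

$$a_i+j\le\tau_i(j)\le a_i+j+3P-2+BL_i/R.$$

If $P=1$, the delay is at most one slot, which (1) allows. Otherwise $3P\le\sigma L_i/2$ and $BL_i/R\le\sigma L_i/2$. The deadline is met in both cases.

Closed sets are the vertices of the polytope given by $0\le x_n\le1$ and $x_{n'}\le x_n$ for each arc $n\to n'$. Thus $A_i(p)$ and the minimizer of (10) are found by polynomially many linear programs of polynomial size. All other operations involve polynomially many vectors and matrices of polynomial dimension. □

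**ii) Feasibility of the tentative schedules.**

Line 5 guarantees that no capacity is ever exceeded. We now show that its test rarely fails. For a class, let $\mu$ be the intensity of the vectors $v_i$ per period, with moments $m$ and $\Sigma$. Put $\theta=(Z+1)^{-1/2}$.

*Lemma 5:* Fix a good price in smoothing mode. Every class has $\operatorname{tr}\Sigma\le C/Z$. With probability at least $1-\epsilon$, every class also has $\|\hat m-m\|\le\theta$ and $\|\hat\Sigma-\Sigma\|_F\le\theta$.

*Proof:* Since $\|g_i\|^2\le\sum_k\omega_{ik}(A_i(p))$, we have $\operatorname{tr}\Sigma\le PKC/d=C/Z$. Each of the two squared errors has expectation at most $(P/T_0)\operatorname{tr}\Sigma$. By Markov's inequality, a class fails with probability at most $4PC/T_0$. The values of $P$ sum to at most $2\sigma D$. The total failure probability is at most $8\sigma CD/T_0$, which is at most $\epsilon$ by (8) and (9). □

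*Lemma 6:* Fix a good price and, in smoothing mode, estimates as in Lemma 5. In each epoch, with probability at least $1-\epsilon$, the total tentative load is at most $C-1$ for every resource and every slot $t\le H$.

*Proof:* In plain mode, the load at $(k,t)$ is a compound Poisson sum with jumps at most 1 and mean at most $(1-\epsilon)C$. By (2) and (8), it exceeds $C-1$ with probability at most $2e^{-\ell}$. A union bound over $KH$ pairs suffices.

Consider smoothing mode. For $h\ge0$, define a fractional load $F_h$ as follows. Place each step by (11) with the bits of levels below $h$ set to zero. Then spread its demand uniformly over the $2^{\min\{h,B\}}$ slots starting there. Thus $F_0$ is the tentative load. Write $F_\infty$ for the common value of $F_h$ at large $h$.

*The load $F_\infty$.* Fix a class and a pair $(k,t)$. For $1\le q\le Q=H/P$, let $z_q$ be $\sqrt d/P$ times the indicator of

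$$\{(k,o):\ 0\le o<ZP,\ \ t-P<qP+o\le t\}.$$

The class contributes at most $\sum_q\langle z_q,Y_q\rangle$ to $F_\infty(k,t)$. The only overcount is the artificial vector $W_0\ge0$.

The $z_q$ have disjoint supports, at most $Z+1$ of them are nonzero, and $\sum_q\|z_q\|^2\le KZ^2$. Moreover, $\sum_q\langle z_q,m\rangle$ is at most this class's contribution to $\nu_k(p)$. The conditions on $\ell$ in Lemma 1 hold for large $\kappa_0$. That lemma bounds the deviation by $(\gamma+4\ell)\sqrt KZ$. Summing over classes gives

$$F_\infty(k,t)\le(1-\epsilon)C+O(\sqrt K\ell^3/\sigma). \tag{13}$$

*The rounding error.* A level-$h$ block contributes to $F_{h+1}$ the average of what $f$ and $f'$ would contribute to $F_h$. Hence

$$(F_h-F_{h+1})(k,t)=\langle z,w\rangle,$$

where $w$ is the final position of the level-$h$ walk, and $z$ is $\sqrt{KR/2^h}$ times the indicator of $\{k\}\times(t-2^h,t]$. This vector has norm $\sqrt{KR}$.

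The inputs of the walk depend only on the arrivals, the release slots and the higher levels. They are independent of its own coins, because line 5 never affects the tentative schedules. Their squared norms have expected sum at most $KCH$. So Lemma 2 applies conditionally on these inputs. Summing over at most $\ell$ levels gives

$$F_0(k,t)-F_\infty(k,t)\le2\ell^2\sqrt{KR}=O(\sqrt K\ell^3/\sigma). \tag{14}$$

The constants in (13) and (14) do not depend on $\kappa$ or $\kappa_0$. Since $\epsilon C=\kappa\sqrt K\ell^3/\sigma$, a large $\kappa$ gives $F_0(k,t)\le C-1$.

Over all classes, levels and pairs $(k,t)$, the failure probability is at most $e^{-\ell}$ times a fixed polynomial in $K,D,1/\epsilon,\ell$. This is at most $\epsilon$ for large $\kappa_0$. □

**iii) Competitive ratio.**

***Theorem 1:*** Under (1), (8) and (9), $A_{online}$ is a polynomial-time $(1-14\epsilon)$-competitive algorithm. It fixes each schedule on arrival and respects all capacities on every realization.

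*Proof:* With probability at least $1-2\epsilon$, training meets the hypotheses of Lemma 6. Condition on such an outcome.

Fix a time $s\le H-D$ in an epoch. Tentative loads only increase. So with probability at least $1-\epsilon$, the jobs submitted before $s$ leave one unit of every resource free in every slot of the epoch. On this event, any job submitted at $s$ is accepted, since it ends within the epoch and runs at most one step per slot.

The event depends only on the past, while $b_i(A_i(p))$ depends only on the new job's type and multiplier. The Poisson compensation formula shows that the epoch earns at least $(1-\epsilon)(H-D)V(p)\ge(1-\epsilon)^2H\,V(p)$ in expectation.

Complete epochs cover at least $T-2T_0-H\ge(1-4\epsilon)T$ slots. By Lemma 3, the competitive ratio is at least

$$(1-2\epsilon)(1-\epsilon)^2(1-4\epsilon)(1-6\epsilon)\ge1-14\epsilon.\qquad\square$$

### D. Discussions

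Theorem 1 needs a long horizon, and we do not claim that (9) is optimal. The regime of [1, Theorem 4] is easy at every horizon. If $C\ge4\lambda T/\epsilon^2$ and $C\ge1$, run each job back to back from its arrival whenever it fits. A job is rejected only if at least $\lfloor C\rfloor$ jobs precede it, which has probability at most $\epsilon^2/2$ by Markov's inequality. This rule is therefore $(1-\epsilon^2/2)$-competitive.

Slack may also be measured against the longest path of the dependence graph. If at most $w$ subtasks of a job are pairwise incomparable, take as steps the time layers of the earliest-start schedule. Each step demands at most $w\,r^k_{max}$. The same proof then applies, with the capacity ratio replaced by $C/w$.

## VI. A MATCHING LOWER BOUND

In this section an online algorithm may know the distribution. It may decide what to run in slot $t$ after seeing all jobs with $a_i\le t$. We construct independent streams of jobs, called *lanes*, between which sharing capacity does not pay. We then force a loss in every lane.

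### A. The Instance

Given $K$, $C\ge1$ and $\sigma\in[0,1]$, put $L=\lfloor\min\{1/\sigma,\sqrt C\}\rfloor$. Let $J$ be the largest power of two with $2J-1\le K$ and $JL^2\le C$. Then

$$L\sqrt J\ge\tfrac14\min\{\sqrt K/\sigma,\sqrt C\}. \tag{15}$$

For a large even constant $m_0$, put $m=m_0\lceil C/(JL)\rceil$, $n=mL$ and $\eta=1/(2\sqrt J)$. We have $m\ge m_0L$ and $2C\le Jn\le2m_0C$.

Let $(h_{kj})$ be a Hadamard matrix of order $J$ whose first row is all ones. Introduce a resource for each pair $(k,\pm)$ other than $(1,-)$. Each subtask of lane $j$ demands $(1\pm h_{kj})/2$ units of it, and its capacity is $n\sum_j(1\pm h_{kj})/2$. The capacity ratio is at least $Jn/2\ge C$.

Each of the $J$ lanes receives three kinds of jobs, all chains of unit-length subtasks.

| Kind | Subtasks | Window | Value per subtask | Arrival rate |
|---|---|---|---|---|
| High | $L$ | $L+1$ | $1+2\eta$ | $m$ |
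| Medium | $L$ | $L+1$ | $1+\eta$ | $1/8$ |
| Filler | $1$ | $2$ | $1$ | large |

All jobs have slack $\sigma$. Choose the filler rate so that, in each slot, the expected total shortfall below $n$ fillers per lane is at most a sufficiently small absolute constant.

Suppose lane $j$ runs $n+\delta_j$ subtasks in some slot, and put $\Delta=-\sum_j\delta_j$. The capacities imply $|\sum_jh_{kj}\delta_j|\le\Delta$ for all $k$. Orthogonality gives $\|\delta\|\le\Delta$, and hence

$$2\eta\sum_j(\delta_j)_+\le\Delta. \tag{16}$$

### B. A Dilemma in One Lane

For a family $\mathcal F$ of high and medium jobs in one lane, let $r(\mathcal F)$ be the largest number of subtasks that can be run with at most $n$ per slot. By max-flow min-cut,

$$r(\mathcal F)=\min_U\Big\{n|U|+\sum_{i\in\mathcal F}\min\{L,|[a_i,d_i]\setminus U|\}\Big\}, \tag{17}$$

where $U$ ranges over finite sets of slots. Let $\mathcal H$ be the high jobs and $\mathcal A$ the high and medium jobs together. Let $U_{\mathcal H}$ and $U_{\mathcal A}$ be minimizers in (17).

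Divide time into *frames*, each consisting of five parts $I_0,\dots,I_4$ of $m$ slots. Give the parts the slopes $\alpha=(0,-3,\frac18,\pm3,0)$. Fix a small absolute constant $\delta$. A part is *regular* if, on each of its subintervals $A$:

- the number of high arrivals is within $\delta m$ of $(m+\alpha)|A|$;
- the number of medium arrivals is within $\delta m$ of $|A|/8$.

A frame is *positive* or *negative* if all its parts are regular, with the corresponding sign on $I_3$.

As $m\to\infty$, the centered count of high arrivals in a part, divided by $m$, converges to Brownian motion on $[0,1]$. Brownian motion stays in any fixed tube around a line through the origin with positive probability. The medium count obeys the law of large numbers. Thus, for large $m_0$, each part is regular with probability at least a constant $c_\delta>0$, for either sign. Different parts are independent.

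Let $I^*$ be the second half of $I_2$.

*Lemma 7:* For small $\delta$ and large $m_0$, we have $I^*\subseteq U_{\mathcal H}$ in every positive frame, and $I^*\cap U_{\mathcal A}=\emptyset$ in every negative frame.

*Proof:* See Appendix C. □

***Theorem 2:*** There is an absolute constant $c>0$ with the following property. For all $K\ge1$, $C\ge1$ and $\sigma\in[0,1]$, there is an instance with at most $K$ resources, capacity ratio at least $C$, slack $\sigma$, and windows of at most $\sqrt C+1$ slots. On it, for all large $T$, every online algorithm has competitive ratio at most

$$1-c\min\{C^{-1/2},\sqrt K/(\sigma C)\}.$$

*Proof:* Fix a lane. For a frame, let $\mathcal M$ be the medium jobs whose windows lie in $I^*$, and let $y$ be the number of their subtasks that the algorithm runs. If $I_2$ is regular, then $|\mathcal M|\ge m/32$. Define

$$\Lambda=\sum_{\text{positive frames}}y+\sum_{\text{negative frames}}(L|\mathcal M|-y).$$

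The values $y$ and $|\mathcal M|$, and the regularity of $I_0,I_1,I_2$, are determined by the end of $I_2$. They are independent of the arrivals in $I_3$ and $I_4$. Therefore

$$\mathbb E\Lambda\ge\lfloor T/(5m)\rfloor\,c_\delta^5\,Lm/32=\Omega(LT).$$

Let $X$ be the lane's total work in excess of $n$, summed over slots. Count its work inside and outside $U_{\mathcal H}$. By (17) and Lemma 7, the number of high subtasks run is at most

$$r(\mathcal H)+X-\sum_{\text{positive frames}}y,$$

because medium work in $U_{\mathcal H}$ uses part of the term $n|U_{\mathcal H}|$. Likewise, the number of high and medium subtasks run is at most

$$r(\mathcal A)+X-\sum_{\text{negative frames}}(L|\mathcal M|-y),$$

because each job of $\mathcal M$ in such a frame contributes $L$ to the cut $U_{\mathcal A}$.

The algorithm's value $ALG$ is its total work, plus $\eta$ times these two counts summed over lanes. By (16), the terms $2\eta X$ are paid for by the reduction in total work. Hence

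$$ALG\le Jn(T+L)+\eta\sum_{\text{lanes}}\big(r(\mathcal H)+r(\mathcal A)-\Lambda\big).$$

Offline, a lane can attain $r(\mathcal H)$ and $r(\mathcal A)$ simultaneously. Start from a maximum flow for $\mathcal H$ and augment it, which never reduces the work of any job. Then complete each slot $t\le T$ with fillers. Apart from the filler shortfall, this earns at least $JnT+\eta\sum_{\text{lanes}}(r(\mathcal H)+r(\mathcal A))$.

For large $T$, it follows that $\mathbb E[OPT-ALG]=\Omega(\sqrt JLT)$. Also $OPT\le2Jn(T+L)=O(CT)$. Now apply (15). □

*Corollary 1:* Let $C\ge1$, $\sigma\in[0,1]$ and $D\ge\sqrt C+1$. As $T\to\infty$, the best relative loss that an online algorithm can guarantee for every fixed arrival rate and type distribution satisfying (1) is

$$\min\{C^{-1/2},\ \sqrt K/(\sigma C)\},$$

up to a factor $O(\log^3(2KDC))$.

*Proof:* Theorem 2 gives the lower bound. For the upper bound, take $\epsilon$ to be the displayed quantity times a large multiple of $\log^3(2KDC)$. If $\epsilon\ge1/14$, there is nothing to prove. Otherwise (8) holds, and (9) holds for large $T$, so Theorem 1 applies. □

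## VII. CONCLUSION

Over long horizons with stationary Poisson arrivals, deadline slack $\sigma$ lowers the capacity needed for near-optimal container scheduling from about $\epsilon^{-2}$ to about $\min\{\epsilon^{-2},\sqrt K/(\sigma\epsilon)\}$. This trade-off is tight up to logarithmic factors. The exact logarithmic factors, the shortest sufficient horizon, and the case of uninterruptible jobs remain open.

## APPENDIX

### A. Proof of Lemma 2

Consider an auxiliary walk that uses the deterministic coefficient $-\langle w,v\rangle/(2\ell)$ whenever $|\langle w,v\rangle|>2\ell$. It agrees with the actual walk until this first happens. Its update is

$$w\mapsto\big(I-vv^\top/(2\ell)\big)w+\xi v,$$

where $\xi$ is conditionally centered and lies in an interval of length 2.

By Hoeffding's lemma and induction, $\mathbb Ee^{\langle z,w\rangle}\le e^{\ell\|z\|^2}$ for all $z$ and at every step. The inductive step is the inequality

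$$\ell\Big\|z-\frac{\langle z,v\rangle}{2\ell}v\Big\|^2+\frac{\langle z,v\rangle^2}2\le\ell\|z\|^2.$$

So each test vector violates the claimed bound with probability at most $2e^{-\ell}$. The two walks separate at a nonzero input $v_i$ with probability at most $2e^{-\ell/\|v_i\|^2}\le2\|v_i\|^2e^{-\ell}$. A union bound completes the proof. □

### B. Proof of Lemma 3

**Sample loads.** Let $p$ be the learned price. By the optimality conditions for (10), each sample job has a distribution over its maximizing sets with the following property. The total expected volume of resource $k$ is at most $(1-2\epsilon)CT_0$, with equality if $p_k>0$. Every maximizer contains $A_i(p)$, so

$$\sum_i\omega_{ik}(A_i(p))\le(1-2\epsilon)CT_0. \tag{18}$$

Call job $i$ *tied* if some maximizer $A$ has $b_i(A\setminus A_i(p))>0$. For an untied job, every maximizer has $p\cdot\omega_i(A\setminus A_i(p))=0$. Its maximizers therefore agree in volume on all positively priced resources.

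If $K+1$ jobs are tied, they have subtask sets $S_i$ with $\xi_ib_i(S_i)=p\cdot\omega_i(S_i)$ and $b_i(S_i)>0$. For fixed jobs and sets, a linear dependence among the vectors $\omega_i(S_i)$ forces a nontrivial linear equation in the multipliers. This has probability at most $2^{-T}$. By a union bound and (9), more than $K$ jobs are tied with probability at most $(\lambda T_02^N)^{K+1}2^{-T}\le\epsilon/2$. Outside that event,

$$\sum_i\omega_{ik}(A_i(p))\ge(1-2\epsilon)CT_0-KD\quad\text{whenever }p_k>0. \tag{19}$$

**From the sample to the distribution.** The price $p$ is an extreme point of the set of minimizers of a piecewise linear convex function. It is therefore the unique solution of $K$ equations, each of which is either $p_k=0$ or the indifference of a sample job between two sets.

A tuple of at most $K$ jobs determines at most $(2K4^N)^K$ such candidate prices. The expected number of tuples is at most $(1+\lambda T)^K$. By the multivariate Mecke formula [18], when we take a union bound over tuples, the remaining jobs may be treated as an independent copy of the sample process.

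Fix a tuple and a candidate that is not good. The type-$k$ volume chosen by the remaining jobs is compound Poisson, with mean $\nu_kT_0$ and jumps at most $D$. There are two cases.

- If $\nu_k>(1-\epsilon)C$, then (18) requires this volume to be at most $1-\epsilon$ times its mean.
- If $p_k>0$ and $\nu_k<(1-4\epsilon)C$, then (19) requires it to be at least $(1-2\epsilon)CT_0-2KD\ge(1-3\epsilon)CT_0$.

By (2), either event has probability at most $2\exp(-\epsilon^2CT_0/(3D))$. Condition (9) makes the union bound over all candidates at most $\epsilon/2$. This proves the first claim.

**Value.** Fix a good $p$, and put $\tilde V=\lambda\,\mathbb E[\xi_ib_i(A_i(p))]\le(1+\epsilon)V(p)$. In any feasible schedule, the completed subtasks of each job form a closed set. Their total volume is at most $C(T+D)$ for each resource. Weak duality gives

$$\mathbb E[OPT]\le T(\tilde V-p\cdot\nu)+C(T+D)\sum_kp_k\le\frac{T+D}{1-4\epsilon}\,\tilde V.$$

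The last step uses $\tilde V-p\cdot\nu\ge0$ and $(1-4\epsilon)C\sum_kp_k\le p\cdot\nu$. Since $D\le\epsilon T$, the second claim follows. □

### C. Proof of Lemma 7

Let $x_s$ be the number of jobs of $\mathcal F$ with arrival slot $s$. Define

$$\phi_t=\sum_{s=t-L}^{t-1}(x_s-m),\qquad\partial U=\{s\notin U:[s+1,s+L]\cap U\ne\emptyset\}.$$

Job $i$ contributes $L-|[a_i,d_i]\cap U|$ to (17), plus 1 if its window meets $U$. Using $n=mL$, the expression in (17) equals $L|\mathcal F|+\Phi(U)$, where

$$\Phi(U)=-\sum_{t\in U}\phi_t+\sum_{s\in\partial U}x_s.$$

Consider a positive frame with $\mathcal F=\mathcal H$, or a negative frame with $\mathcal F=\mathcal A$. In the second case, add $1/8$ to every slope. Call $I_1\cup I_2\cup I_3$ the *core*. Take $m_0\ge1/\delta$, so that $L\le\delta m$.

Within distance $L$ of the core, regularity gives $x_s=(1+O(\delta))m$ and $|\phi_t|=O(\delta m)$. For an interval $A$ in the core it gives

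$$\sum_{t\in A}\phi_t=L\,\alpha(A)+O(\delta Lm),$$

where $\alpha(A)$ is the sum of the slopes over $A$.

Let $U$ minimize $\Phi$. Its *components* and *gaps* are the maximal intervals inside and outside $U$. We use two observations.

(a) Every gap meeting the core is longer than $L$. Otherwise the gap lies in $\partial U$. Filling it creates no new boundary slots, and lowers $\Phi$ by $(1-O(\delta))m$ per slot.

(b) Adding or removing an interval of the core creates at most $L$ boundary slots, at cost at most $(1+O(\delta))Lm$. So $U$ meets each part of slope $3$, and contains no whole part of slope at most $-2$.

**Negative frame.** Suppose a component $A$ meets $I_2$. By (b), it contains neither $I_1$ nor $I_3$. It therefore lies in the core, and so do its two neighboring slots. By (a), both neighboring gaps are longer than $L$.

Removing $A$ deletes $L$ boundary slots and creates none, which saves $(1-O(\delta))Lm$. Since $\alpha(A)\le m/4$, the first term of $\Phi$ rises by at most $(1/4+O(\delta))Lm$. For small $\delta$, this contradicts minimality.

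**Positive frame.** Suppose a gap $A$ meets $I^*$. By (b), it ends in $I_2\cup I_3$, and by (a) it is longer than $L$. Add $A'=A\cap(I_2\cup I_3)$ to $U$. This deletes $L$ boundary slots, saving $(1-O(\delta))Lm$.

If $A'=A$, no boundary slot is created. As $\alpha(A')\ge0$, the value of $\Phi$ decreases.

Otherwise $A'$ contains the first half of $I_2$, so $\alpha(A')\ge m/16$. The new boundary costs at most $(1+O(\delta))Lm$, and $\Phi$ changes by at most $-(1/16-O(\delta))Lm<0$.

Both cases contradict minimality. □
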